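# Strategy-Proof Elicitation of Collective Imprecise Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An imprecise forecast is often the pooled opinion of a committee: each member contributes a distribution, and a decision-maker (DM) receives the resulting credal set. Scoring rules for such forecasts have treated the committee as one agent. We ask which rules make honesty a dominant strategy for each of its members. With $n$ outcomes and $m\ge n$ members, we show without regularity assumptions that these rules are, up to tie-breaking, exactly the positive mixtures of unanimity votes on gambles. For $n\ge3$ this fails for every smaller committee. It follows that the Brier, logarithmic and spherical scores extend to committees, while the zero–one score and the pseudospherical scores of order above two do not. We then find the exact cost of honesty. For smooth strictly proper scores, the regret of the worst-off member must sometimes exceed the minimax regret by an explicit factor of order $\min\{n,\log m\}$, which tends to $n$ as $m\to\infty$. One extension of the Brier score attains this bound for all $m$ and $n$. Finally, when $m,n\ge3$, every efficient aggregation rule for such a score can be manipulated by a member, even if the rule is randomized.

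## 1 Introduction

Forecasts used in high-stakes decisions rarely have a single author. Weather centres, risk committees and ensembles of models produce several distributions for the same event. One way to preserve their disagreement is to give the DM the whole set, or its convex hull, which is called a *credal set*. Proper scoring rules make it optimal to report a single distribution honestly (Gneiting and Raftery, 2007). For sets of distributions, the direct analogue is impossible (Seidenfeld et al., 2012; Mayo-Wilson and Wheeler, 2016; Schoenfield, 2017).

Singh, Chau and Muandet (2025) approach this problem through social choice. They read a credal set as the collective report of several precise forecasters and examine the DM's aggregation rule through Arrow's axioms. Their proposal is that the DM act on a random mixture of the reported distributions and share the resulting utility. In their analysis the collective chooses its report as one agent.

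The social choice reading raises a further question: *will the members of the collective be honest?* Suppose that two members put the chance of rain at $0.6$ and $0.8$. The DM acts on a uniformly random point of the reported interval, and both members receive its Brier score. If the first member reports $0.6+x$, her expected regret is proportional to $x^2+0.2x+0.04$. She therefore reports $0.5$, and the DM sees more imprecision than there is.

Paying each member separately is not always an option. The DM may see only the pooled set, or the members may care about the decision itself, which is common to all of them. We therefore study a single shared score that depends only on the set of contributed distributions.

**Our contributions.** We call such a score *strategy-proof* if no member can gain by changing her own contribution.

- We characterize strategy-proof scores for $m\ge n$ members as positive mixtures of unanimity votes, with a unique mixing measure (Theorem 4.2).
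- We determine which precise scoring rules extend to such committees. The class of extendable rules shrinks strictly with each new member from the third to the $n$-th, and is constant afterwards (Theorem 4.4).
- We compute the optimal worst-case regret ratio for every $m$ and $n$, and give a rule that attains it (Theorem 5.2).
- We show that strategy-proofness is incompatible with efficient aggregation, including random dictatorships inside the credal set, exactly when $m,n\ge3$ (Theorem 5.3).

Section 2 fixes notation and Section 3 describes the model. Section 4 contains the characterization, and Section 5 studies the cost of strategy-proofness. Sections 6 and 7 discuss earlier work and limitations. Proofs are in the appendix.

## 2 Preliminaries

Let $\mathcal O$ be a set of $n=d+1\ge2$ outcomes, and let $U$ be the set of distributions on $\mathcal O$ with full support. We identify the affine hull of $U$ isometrically with $\mathbb R^d$, placing the uniform distribution $p_0$ at the origin. The convex hull of $Q$ is $\operatorname{co}Q$.

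A *gamble* is a payoff vector $a\in\mathbb R^{\mathcal O}$. We identify it with the affine function $a(p)=\mathbb E_p[a]$ and write $\nabla a\in\mathbb R^d$ for its slope.

### 2.1 Precise Scoring Rules

A precise scoring rule assigns a gamble $\sigma(q)$ to each $q\in U$. Its expectation under $p$ is written $\sigma(q;p)$. The *value function* and the *regret* are
$$G(p)=\sigma(p;p),\qquad D(p,q)=G(p)-\sigma(q;p).$$
The rule is proper if $D\ge0$, and strictly proper if $D(p,q)>0$ for $p\ne q$. For a proper rule, $G$ is convex and $\sigma(q)$ supports $G$ at $q$. If $\sigma$ is also continuous, then $G$ is differentiable and determines $\sigma$.

The Brier score has $D(p,q)=|p-q|^2$, and the logarithmic score has $G(p)=\sum_op_o\log p_o$. The pseudospherical score of order $\alpha>1$ has $G(p)=(\sum_op_o^\alpha)^{1/\alpha}$. Order $2$ is the spherical score, and order $\infty$ is the zero–one score.

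### 2.2 Credal Sets and Gambles

A credal set is determined by the gambles that are positive on all of it. Since scale is irrelevant here, we use the gambles of unit slope,
$$\mathcal H=\{g(y)=\langle u,y\rangle-t:\ u\in S^{d-1},\ t\in\mathbb R\}.$$
Let $\mathcal H_X$ consist of those that vanish somewhere on $X$. It is open when $X$ is open and compact when $X$ is compact. A *measure* on $\mathcal H_U$ means a nonnegative Borel measure that is finite on compact sets.

A point $p$ is *tie-free* for a measure $\mu$ if $\mu\{g:g(p)=0\}=0$. By Fubini's theorem, Lebesgue-almost every point is tie-free.

## 3 A Decision Framework for DM and Committee

### 3.1 Collective Forecasts

A committee has $m$ members. Each holds a belief in $U$ and contributes one distribution. The DM receives the set $Q$ of contributions, without names or multiplicities.

**Definition 3.1.** An *imprecise probability (IP) scoring rule for $m$ members* assigns a gamble $s(Q)$ to every $Q\subset U$ with $1\le|Q|\le m$. We write $s(Q;p)$ for its expectation under $p$. The rule is *continuous* if $(p_1,\dots,p_m)\mapsto s(\{p_1,\dots,p_m\})$ is continuous. It *extends* $\sigma$ if $s(\{q\})=\sigma(q)$ for all $q$.

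Each member maximizes the expected score under her own belief. A randomized rule can therefore be replaced by its mean, so the definition covers randomized rules too. In particular, it covers the *tailored* scores of Singh et al. (2025), which pay the utility of the action that the DM takes on seeing $Q$.

### 3.2 Strategy-Proofness

**Definition 3.2.** A rule is *strategy-proof* if
$$s(R\cup\{p\};p)\ge s(R\cup\{q\};p)$$
for all $p,q\in U$ and all $R\subset U$ with $0\le|R|<m$. It is *strictly* strategy-proof if the inequality is strict whenever $\operatorname{co}(R\cup\{p\})\ne\operatorname{co}(R\cup\{q\})$.

Under a strict rule, every lie that changes the credal set is costly to the liar. The dominance notion of properness in Singh et al. (2025) asks each member to prefer the true set to *every* other set, and they show that it admits only constant rules. Definition 3.2 compares only the sets that the member can bring about herself.

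We have not assumed that the score depends only on the convex hull. The incentives force this.

**Proposition 3.3.** *If $s$ is continuous and strategy-proof, $1\le|R|<m$ and $p\in\operatorname{co}R$, then $s(R\cup\{p\})=s(R)$.*

## 4 Strategy-Proof IP Scoring Rules

### 4.1 Unanimity Scores

The simplest strategy-proof rule offers the committee one gamble and pays it if every contribution gives it positive expectation. Such rules can be mixed.

**Definition 4.1.** The *unanimity score* of a measure $\mu$ on $\mathcal H_U$ is
$$s_\mu(Q)=\int g\,\Big(\mathbf 1[g>0\text{ on }Q]-\mathbf 1[g(p_0)>0]\Big)\,d\mu(g).\tag{1}$$

The second indicator does not depend on the report. It confines the integrand to the compact set $\mathcal H_{\operatorname{co}(Q\cup\{p_0\})}$, so that the integral converges. Subtracting two instances of (1) gives
$$s_\mu(R\cup\{p\};p)-s_\mu(R\cup\{q\};p)=\int_{S(p,q)}|g(p)|\,\mathbf 1[g>0\text{ on }R]\,d\mu(g),\tag{2}$$
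where $S(p,q)$ is the set of $g$ that are positive at exactly one of $p$ and $q$. Hence $s_\mu$ is strategy-proof for committees of any size. Our first theorem is the converse.

**Theorem 4.2.** *Let $s$ be a strategy-proof rule for $m\ge n$ members.*

1. *There are a unique gamble $c$ and a unique measure $\mu$ on $\mathcal H_U$ such that $s(Q)=c+s_\mu(Q)$ whenever all points of $Q$ are tie-free.*
2. *The rule is continuous if and only if every point is tie-free. In that case it is strictly strategy-proof if and only if $\mu$ has full support.*

Part 1 assumes neither continuity nor measurability. Part 2 shows that deterministic, continuous, real-valued scores can strictly elicit the credal set of a committee in dominant strategies.

### 4.2 Extending Precise Scoring Rules

A DM usually starts with a precise scoring rule, determined by her decision problem. Can she keep it for the case in which the committee agrees?

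**Definition 4.3.** A function $G$ on $U$ is a *hinge mixture* if, for some gamble $c$ and measure $\mu$,
$$G(p)=c(p)+\int g(p)\big(\mathbf 1[g(p)>0]-\mathbf 1[g(p_0)>0]\big)\,d\mu(g).$$

Each integrand is $g(p)_+$ or $(-g(p))_+$, which is the value of a yes/no decision. Hinge mixtures are the counterpart on $U$ of support functions of zonoids.

Let $\mathcal E_m$ be the class of continuous proper rules that have a strategy-proof extension to $m$ members.

**Theorem 4.4.**

1. *For $m\ge n$, a continuous proper rule lies in $\mathcal E_m$ if and only if its value function is a hinge mixture. The condition is also necessary for a discontinuous rule to extend.*
2. *For $n\ge3$,*
$$\mathcal E_1=\mathcal E_2\supsetneq\mathcal E_3\supsetneq\dots\supsetneq\mathcal E_n=\mathcal E_{n+1}=\cdots,$$
*and each strict inclusion is witnessed by a strictly proper rule.*

In particular, the bound $m\ge n$ in Theorem 4.2 cannot be lowered when $n\ge3$. The criterion also separates familiar scores.

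**Corollary 4.5.** *The Brier score, the logarithmic score and the pseudospherical scores of order $1<\alpha\le2$ have continuous, strictly strategy-proof extensions to committees of every size. If $m,n\ge3$, the pseudospherical scores of order $2<\alpha\le\infty$ have no strategy-proof extension.*

Consider, for example, a DM who must guess one of three outcomes and who follows the committee whenever its members report the same distribution. The case $\alpha=\infty$ shows that she can be manipulated, whatever lotteries, bonuses or fines she attaches to the other sets of reports.

## 5 The Price of Strategy-Proofness

A unanimity score discards a gamble as soon as one member objects, so disagreement is costly. We compare this cost with what the DM could achieve if she knew all the beliefs.

**Definition 5.1.** Let $s$ extend a strictly proper rule $\sigma$, and put $L(p,Q)=G(p)-s(Q;p)$. The *price* of $s$ is
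$$\sup_{2\le|Q|\le m}\ \frac{\max_{p\in Q}L(p,Q)}{\inf_{a\in U}\max_{p\in Q}D(p,a)}.$$

Let $Y$ be a gamble with independent standard normal payoffs. We define the *Gaussian score* as the negative mean squared error of the committee's lower expectation of $Y$. In outcome $o$ it pays
$$s^*(Q)_o=-\mathbb E_Y\Big[\big(Y_o-\min_{q\in Q}\mathbb E_q[Y]\big)^2\Big].$$
For a standard Gaussian vector $Z$ in $\mathbb R^{n-1}$, put
$$\kappa(m,n)=\max_{|x_1|,\dots,|x_m|\le1}\mathbb E\Big[\big(\max_i\,\langle Z,x_i-x_1\rangle\big)^2\Big].$$

**Theorem 5.2.** *Let $m,n\ge2$.*

1. *Every strategy-proof extension of a continuously differentiable, strictly proper rule has price at least $\kappa(m,n)$.*
2. *The Gaussian score is a strictly strategy-proof extension of the Brier score, and its price is exactly $\kappa(m,n)$.*
3. *We have $\kappa(2,n)=2$, $\kappa(m,n)\le n$ and $\lim_{m\to\infty}\kappa(m,n)=n$. Moreover, $\kappa(m,n)$ is within absolute constant factors of $\min\{n,\log m\}$.*

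The lower bound rests on an invariance. After averaging over position and orientation, the leading cost of a small disagreement depends only on $\sigma$ and on the shape of the credal set. The choice of extension can move this cost around but cannot reduce it.

The same invariance applies to aggregation rules. Suppose that the DM's actions are the points $a\in U$, with utilities $\sigma(a)$. A randomized aggregation rule gives a lottery $\lambda_Q$ over actions, and its tailored score is
$$s(Q)=\int\sigma(a)\,d\lambda_Q(a).$$
We call the rule *efficient* if, almost surely, no action is strictly better than the chosen one for all $p\in Q$. Max-min, averaging, minimax regret and the random dictatorships of Singh et al. (2025) all have this property.

**Theorem 5.3.** *Let $\sigma$ be continuously differentiable and strictly proper. An efficient randomized aggregation rule with a strategy-proof tailored score exists if and only if $m\le2$ or $n=2$.*

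Thus, for $m,n\ge3$, a DM who follows unanimous advice and wants honest members must sometimes act on a distribution outside the reported credal set.

## 6 Related Work

Our starting point is Singh et al. (2025). From them we take the collective reading of a credal set and the use of tailored scores with randomized aggregation. They and Fröhlich and Williamson (2024) study the incentives of one imprecise agent, whereas we study those of the members. The closest scores are due to Konek (2023), who evaluates a set of desirable gambles by integrating its errors over gambles. Up to sign and normalization, unanimity scores are of this kind, and we do not claim their form as new. What Theorem 4.2 adds is that incentives force this form.

For two outcomes, Schervish (1989) represented proper scoring rules as mixtures of yes/no decisions. That representation fails for more outcomes; see Ehm et al. (2016). Theorem 4.4 shows that the rules for which it survives are exactly those that extend to large committees.

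In social choice, Gibbard (1977) decomposed ordinal strategy-proof lotteries into one-voter and two-alternative rules. Conitzer (2008) showed that neutral ordinal rules that resist repeated voting and abstention reduce to random pairwise unanimity votes and uniform lotteries. Todo et al. (2011) studied false-name-proof rules on a line. Theorem 4.2 can be read as a counterpart of these results for a multidimensional continuum of expected-utility types. On such domains, Barberà et al. (1998) showed that smoothness forces a rule to separate across agents; see also Filos-Ratsikas and Miltersen (2014). Our use of mixed derivatives develops that idea. The one-voter components allowed in this literature can be arbitrary proper rules. Here they disappear, and the mixing measure becomes positive exactly at $n$ members. Measuring the cost of strategy-proofness by a worst-case ratio follows Procaccia and Tennenholtz (2009).

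Several tools come from elsewhere. Smoothing and then recovering a measure on hyperplanes parallels work on Hilbert's fourth problem (Pogorelov, 1979; Alexander, 1988). Corollary 4.5 uses Lévy's stable representation of $\ell_\alpha$ norms. It also adapts to the positive orthant the second-derivative obstruction to embedding $\ell_\alpha^3$ in $L_1$ (see Dor, 1976; Koldobsky, 1998). The projection step in Theorem 5.3 is that of Predd et al. (2009).

## 7 Discussion

When a credal set has several authors, their individual incentives determine the form of its score. They restrict which decision problems the DM can delegate, and they impose a cost that can be computed exactly.

The results have limits. They concern unilateral deviations by members with fixed, full-support beliefs, and give no protection against collusion. For discontinuous rules we do not classify the admissible ways of breaking ties. The lower bounds in Section 5 assume that the precise rule is continuously differentiable, although they assume no regularity of its extension. Finally, we separate the classes $\mathcal E_m$ for $3\le m<n$ but do not describe them intrinsically.

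# Appendix

## A Supporting Lemmas

We prove Proposition 3.3 and Theorem 4.2 for an arbitrary bounded open convex set $U\subset\mathbb R^d$, with $n=d+1$ and any reference point $p_0\in U$. Gambles are then affine functions. This generality lets us restrict a strategy-proof rule to a *slice*, the intersection of $U$ with an affine subspace, and use any affine coordinates there.

A *profile* is a tuple $\mathbf p=(p_1,\dots,p_m)$. We put $F(\mathbf p)=s(\{p_1,\dots,p_m\})$ and write $\mathbf p+w$ for the profile translated by $w$. The symbol $\nabla F(\mathbf p)$ always denotes the slope of the gamble $F(\mathbf p)$. By dominated convergence, $s_\mu$ is continuous at every profile of tie-free points.

**Lemma A.1 (Regularity).** *Let $s$ be strategy-proof.*

1. *$F$ is bounded on $K^m$ for every compact $K\subset U$.*
2. *If $\nabla F(\mathbf p+w)$ converges as $w\to0$ within a set that is dense near $0$, then $F$ is continuous at $\mathbf p$.*
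3. *For each $\mathbf p$, the function $F$ is continuous at $\mathbf p+w$ for almost every $w$ with $\mathbf p+w\in U^m$.*

*Proof.* (1) The function $G(y)=s(\{y\};y)$ is finite and convex, hence locally bounded. Replacing the contributions by $y$ one at a time gives $s(Q;y)\le G(y)$.

If $p\in Q$ and $|Q|\ge2$, then $s(Q;p)\ge s(Q\setminus\{p\};p)$, because a member can copy another. If $Q=\{p\}$, then $s(Q;p)=G(p)$. An affine function that is bounded above on a ball of fixed radius, and bounded below at its centre, has bounded coefficients. The claim follows by induction on $|Q|$.

(2) If one member moves from $p$ to $q$, the increment $\delta$ of $F$ satisfies $\delta(p)\le0\le\delta(q)$. Hence
$$\langle\nabla\delta,q-p\rangle\ge0,\quad\text{and }\delta\text{ vanishes somewhere on }[p,q].\tag{3}$$
Move the members one at a time from a nearby profile $\mathbf p'$ to $\mathbf p+w$. By (3) and part 1,
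$$\langle\nabla F(\mathbf p+w)-\nabla F(\mathbf p'),w\rangle\ge-C|\mathbf p-\mathbf p'|.$$
So every limit point $\zeta$ of $\nabla F(\mathbf p')$ as $\mathbf p'\to\mathbf p$, including $\nabla F(\mathbf p)$ itself, satisfies $\langle\nabla F(\mathbf p+w)-\zeta,w\rangle\ge0$.

Let $\zeta_0$ be the assumed limit. Send $w$ to $0$ within the dense set, with $w/|w|\to e$. This gives $\langle\zeta_0-\zeta,e\rangle\ge0$ for every unit vector $e$, so $\zeta=\zeta_0$. Thus $\nabla F$ is continuous at $\mathbf p$.

Now move the members one at a time from $\mathbf p$ to $\mathbf p'$. Each increment has slope tending to zero and, by (3), vanishes somewhere in $U$. So $F$ is continuous at $\mathbf p$.

(3) By the inequality in (3), the map $w\mapsto\nabla F(\mathbf p+w)$ is monotone. A locally bounded monotone map on an open subset of $\mathbb R^d$ is continuous almost everywhere, because a maximal monotone extension has closed graph and is single-valued almost everywhere (Alberti and Ambrosio, 1999). Apply part 2. ∎

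**Lemma A.2 (Local uniqueness).** *Let $p_1,\dots,p_n\in U$ be affinely independent. Let $g_0\in\mathcal H$ vanish at $p_1,\dots,p_d$ and be positive at $p_n$. Suppose that $s_\mu-s_{\mu'}$ is constant on those profiles near $(p_1,\dots,p_n)$ that are tie-free for both measures. Then $\mu=\mu'$ near $g_0$.*

*Proof.* Put $u_0=\nabla g_0$. Fix a small $\delta>0$, and then choose points $q_i$, tie-free for both measures, sufficiently close to the $p_i$. Let $N$ be the set of $g$ with $g(q_n)>0$ that vanish, for each $i\le d$, at a point $q_i+\xi_iu_0$ with $|\xi_i|<\delta$. Then $N$ is a neighbourhood of $g_0$ with coordinates $\xi_1,\dots,\xi_d$, and its elements increase in the direction $u_0$.

Take $-\delta<a_i<b_i<\delta$. Consider the $2^d$ profiles in which member $i\le d$ is at $q_i+a_iu_0$ or $q_i+b_iu_0$, and member $n$ is at $q_n$. The indicator of unanimity is a product over the members. So the alternating sum of $s_\mu$ over these profiles is
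$$\int_N g\prod_{i\le d}\mathbf 1[a_i\le\xi_i<b_i]\,d\mu(g).\tag{4}$$

On each line $q_i+\mathbb Ru_0$, all but countably many points of $U$ are tie-free, since a gamble that vanishes at two of them also vanishes at $q_i$. Thus $g\,d\mu$ and $g\,d\mu'$ agree on a generating family of boxes, and hence on $N$. Evaluate at $q_n$ and divide by $g(q_n)>0$. ∎

**Lemma A.3 (Small cells).** *For every neighbourhood $N$ of a gamble $g_0\in\mathcal H_U$, there are $R\subset U$ with $|R|=d$ and $p\in U\setminus\operatorname{co}R$ such that the set $\{g:g>0\text{ on }R,\ g(p)\le0\}$ lies in $N$ and has nonempty interior.*

*Proof.* Let $R\subset U$ consist of $d$ affinely independent zeros of $g_0$, with centroid $z$. Put $p=z-\varepsilon\nabla g_0$. Every $g$ in the set satisfies $0<g(z)\le\varepsilon\langle\nabla g,\nabla g_0\rangle$. Therefore $0<g\le d\varepsilon$ on $R$ and $\langle\nabla g,\nabla g_0\rangle>0$. This forces $g\to g_0$ as $\varepsilon\to0$. The gamble $g_0+\varepsilon/2$ is an interior point of the set. ∎

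**Lemma A.4 (Connectedness).** *Let $V$ be open and convex in an affine space of dimension $k\ge1$. Fix $j$ affinely independent points of $V$, where $0\le j\le k-1$. Consider their completions to affinely independent $(k+1)$-tuples in $V$. A locally constant function of the completion that is invariant under exchanging the last two points is constant.*

*Proof.* In the whole affine space, the completions of a given orientation form a path-connected set, because the matrices of positive determinant do. Contract the free points towards the first fixed point, or towards any point of $V$ if $j=0$. This preserves independence, keeps points of $V$ in $V$, and brings any given path into $V$. So the completions in $V$ of a given orientation also form a path-connected set. The exchange reverses orientation. ∎

## B Proof of Results in Section 3

### B.1 Proof of Proposition 3.3

Put $a_x=s(R\cup\{x\})-s(R)$ and $\Gamma(y)=a_y(y)=\max_xa_x(y)$. Since $a_x=0$ for $x\in R$, the convex function $\Gamma$ is nonnegative and vanishes on $R$. Hence $a_p(p)=\Gamma(p)=0$.

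For every $y$ we have $a_y(p)\le\Gamma(p)=0\le a_y(y)$, so $\langle\nabla a_y,y-p\rangle\ge0$. Letting $y\to p$ from every direction gives $\nabla a_p=0$. Thus $a_p=0$. ∎

## C Proof of Results in Section 4

### C.1 Proof of Theorem 4.2

**Part I: Consequences of a representation.** Uniqueness of $\mu$, and hence of $c$, follows from Lemma A.2.

Suppose that a representation exists. If every point is tie-free, then $s$ is continuous. Conversely, let $s$ be continuous and fix $p$. For almost every small $v$, both points $p\pm v$ are tie-free, and then
$$\langle\nabla s(\{p+v\})-\nabla s(\{p-v\}),v\rangle\ge\int_{\{g(p)=0\}}|\langle\nabla g,v\rangle|\,d\mu.$$
Divide by $|v|$ and let $v\to0$ with $v/|v|\to e$. This gives $\int_{\{g(p)=0\}}|\langle\nabla g,e\rangle|\,d\mu=0$ for every unit vector $e$. So $p$ is tie-free.

Next we treat strictness. If the two hulls in Definition 3.2 differ, then one of $p,q$ can be strictly separated from $R$ and the other. The integrand in (2) is then positive on a nonempty open set, so full support implies strictness. Conversely, suppose that $\mu$ vanishes on a nonempty open set $N$. Take $R$ and $p$ from Lemma A.3, and any $q\in R$. Then (2) is zero although the hulls differ.

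It remains to prove existence. We use induction on $m\ge n$.

**Part II: Reduction to smooth rules.** Let $\Omega$ be the set of affinely independent $n$-tuples. Call a rule *smooth* if it is continuous and, in the case $m=n$, $F$ is $C^\infty$ on $\Omega$. We show that existence for smooth rules implies existence for all rules with the same $m$.

Let $V\ni p_0$ be open and convex, with compact closure in $U$. Let $\phi_j$ be smooth probability densities on the space of affine maps $A:\mathbb R^d\to\mathbb R^d$, with small supports shrinking to the identity. For $Q\subset V$ put
$$s_j(Q)=\int s(AQ)\circ A\ \phi_j(A)\,dA.$$

Fix a profile $\mathbf p$. The continuity points of $F$ form a Borel set. By Lemma A.1(3) and Fubini's theorem, $A\mathbf p$ is such a point for almost every $A$. Hence the integrand is measurable, and dominated convergence shows that $s_j$ is continuous.

Each $s_j$ is strategy-proof, because $(s(AQ)\circ A)(p)=s(AQ;Ap)$. If $m=n$ and $\mathbf p\in\Omega$, substitute $\mathbf q=A\mathbf p$. The map $A$ and the Jacobian depend smoothly on $(\mathbf p,\mathbf q)$, so $s_j$ is smooth. Finally, the $s_j$ are uniformly bounded and converge to $s$ at continuity points of $F$.

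By assumption and Part I, $s_j=c_j+s_{\mu_j}$ everywhere on $V$. Given $g_0\in\mathcal H_V$, choose $p,q\in V$ with $g_0(q)<0<g_0(p)$. Identity (2) with $R=\emptyset$ bounds the $\mu_j$-mass of a neighbourhood of $g_0$, uniformly in $j$. So a subsequence of the $\mu_j$ converges vaguely to a measure $\mu$ on $\mathcal H_V$.

Fix a point $p$ that is tie-free for $\mu$, and pass to a subsequence along which $s_j(\{p\})$ converges. If the points of $Q$ are tie-free, the function
$$g\mapsto g\,\big(\mathbf 1[g>0\text{ on }Q]-\mathbf 1[g(p)>0]\big)$$
is bounded, compactly supported and $\mu$-almost everywhere continuous. Therefore $s_j(Q)-s_j(\{p\})\to s_\mu(Q)-s_\mu(\{p\})$. It follows that $s=c+s_\mu$, for some $c$, at all tie-free profiles where $F$ is continuous.

Now let $\mathbf p$ be any tie-free profile. The equality holds at $\mathbf p+w$ for almost every small $w$, and $s_\mu$ is continuous at $\mathbf p$. By Lemma A.1(2), $F$ is continuous at $\mathbf p$, so the equality holds there too.

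Finally, exhaust $U$ by an increasing sequence of such sets $V$. Gambles outside $\mathcal H_V$ contribute nothing to (1) when $Q\subset V$. By uniqueness the representations are consistent, so they define one on $U$.

**Part III: Smooth rules with $m=n$.** Write $\partial_{i,v}$ for the derivative with respect to $p_i$ in direction $v$. All derivatives are taken on $\Omega$.

*Step 1: The mixed derivative of order $d$.* The first-order condition for member $i$ says that the gamble $\partial_{i,v}F$ vanishes at $p_i$. Consequently, $\nabla F$ is the gradient of $p_i\mapsto F(\mathbf p)(p_i)$, and $\langle\nabla\partial_{i,v}F,w\rangle$ is symmetric in $v$ and $w$. The vanishing and the symmetry both survive differentiation with respect to other members.

It follows that
$$T=\partial_{1,v_1}\cdots\partial_{d,v_d}F$$
vanishes at $p_1,\dots,p_d$. Likewise, $\partial_{n,v}T$ vanishes at $n$ affinely independent points, and so is zero.

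Let $g\in\mathcal H$ vanish at $p_1,\dots,p_d$ and be positive at $p_n$, and put $u=\nabla g$. Then $T$ is a multiple of $g$. Applying the symmetry with $w=u$ for each member in turn gives
$$T=\tau(\mathbf p)\prod_{i\le d}\langle u,v_i\rangle\ g,\tag{5}$$
where $\tau$ is smooth. Since $\partial_{n,v}T=0$, the value of $\tau$ does not change as $p_n$ moves in $U\cap\{g>0\}$.

*Step 2: A density on hyperplanes.* Let $J$ be $(d-1)!$ times the $(d-1)$-dimensional volume of $\operatorname{co}\{p_1,\dots,p_d\}$, with $J=1$ if $d=1$. We claim that $\tau J$ depends only on $g$. For $d=1$ this follows from Step 1, so let $d\ge2$.

Fix $\mathbf p$ and its vector $u$. For $x$ near $p_1$ put
$$\Phi(x)=\partial_{2,u}\cdots\partial_{d,u}F(x,p_2,\dots,p_n).$$
By (5), $\Phi$ has zero derivative along the hyperplane through $x$ and the axis $E=\operatorname{aff}\{p_2,\dots,p_d\}$. So, locally, $\Phi$ is a function of the angle of $x$ around $E$.

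On $\{g=0\}$, the derivative of this angle in direction $u$ is $\pm1/\operatorname{dist}(x,E)$, with a fixed sign. Also $\partial_u\Phi=\tau g$ there. Hence $\tau\cdot\operatorname{dist}(x,E)$, and with it $\tau J$, is locally constant as the first member moves within $\{g=0\}$. By symmetry the same holds for members $2,\dots,d$. Lemma A.4, applied in $U\cap\{g=0\}$, proves the claim.

Write $\tau J=f(g)$. The coordinates $\xi_i$ from Lemma A.2 show that $f$ is smooth on $\mathcal H_U$.

*Step 3: Comparison with a signed unanimity score.* Define $s_f$ by (1) with the signed density $f\,du\,dt$, where $du$ is surface measure on the sphere (counting measure if $d=1$). Let $F_f$ be the corresponding function of profiles. It is continuous and depends only on the convex hull.

It is also $C^\infty$ on $\Omega$. To check this near one profile, we may cut $f$ off to have compact support. For nonconstant gambles $a=rg$ with $r>0$, put $\tilde f(a)=\chi(r)f(g)$, where $\chi\in C_c^\infty(0,\infty)$ is suitably normalized. Up to a constant gamble,
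$$F_f(\mathbf p)=\int a\prod_{i\le n}\mathbf 1[a(p_i)>0]\,\tilde f(a)\,da.$$
The substitution $z_i=a(p_i)$ turns this into the integral of a smooth function over a fixed orthant, which proves smoothness.

The cut-off density is a difference of two nonnegative smooth densities of compact support. So Step 1 applies to $F_f$ as well. We compute its coefficient $\tau$ from (4), with $q_i=p_i$, $a_i=0$ and $b_i\to0$. In Euclidean coordinates with $g(y)=y_d$, a nearby gamble $\langle u,y\rangle-t$ has
$$\xi_i=t-\sum_{l<d}u_l\,(p_i)_l$$
to first order. So the Jacobian of $(u,t)\mapsto\xi$ at $g$ has absolute value $J$, and the coefficient is $f(g)/J$.

Therefore all mixed derivatives of $M=F-F_f$ with respect to $d$ distinct members vanish.

*Step 4: The remainder $M$ is constant.* Let $1\le k\le d-1$, and suppose that all mixed derivatives of $M$ in $k+1$ distinct members vanish. We show that
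$$T_k=\partial_{1,v_1}\cdots\partial_{k,v_k}M$$
vanishes too. By Lemma A.4, $T_k$ does not depend on $p_{k+1},\dots,p_n$. By continuity in $v_1$, we may assume that $v_1$ is not parallel to $\operatorname{aff}\{p_1,\dots,p_k\}$.

Choose $p_{k+1},\dots,p_{n-2}\in U$ and a vector $w$ such that $p_1,\dots,p_{n-2},p_1+v_1,p_1+w$ are affinely independent. For small $\eta,\varepsilon>0$ put
$$p_{n-1}=p_1-\eta v_1+\varepsilon w,\qquad p_n=p_1+\eta v_1+\varepsilon w.$$
Let each member $i\le k$ range over $p_i+t_iv_i$ with $0\le t_i\le\delta<\eta$. The vectors from the first member to the last two always span the same plane as $v_1$ and $w$. So all these profiles lie in $\Omega$ once $\delta$ is small, with a bound on $\delta$ that does not depend on $\varepsilon$.

The alternating sum of $M$ over the corners of this box is $\int_{[0,\delta]^k}T_k\,dt$, which does not depend on $\varepsilon$. Since $M$ is continuous, we may evaluate the sum at $\varepsilon=0$. There the first member stays between the last two. By Proposition 3.3, $M$ is then independent of $t_1$, and the sum is zero. Dividing by $\delta^k$ and letting $\delta\to0$ gives $T_k=0$.

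By downward induction on $k$, all first derivatives of $M$ vanish. Lemma A.4 shows that $M$ is constant on $\Omega$, and hence on $U^n$ by continuity. So $s=c+s_f$.

*Step 5: Positivity.* Suppose that $f<0$ on a nonempty open set $N$. Take $R$ and $p$ from Lemma A.3, and any $q\in R$. The set $R$ is admissible because $|R|=d<m$. The right side of (2) is then negative, which contradicts strategy-proofness. Hence $f\ge0$.

**Part IV: Continuous rules with $m>n$.** By induction and Part I, $s=c+s_\mu$ on all sets of at most $m-1$ points. Fix $r\in U$. The rule $s^r(P)=s(P\cup\{r\})$ is continuous and strategy-proof for $m-1$ members. So it is represented everywhere by a measure $\mu^r$. We claim that
$$d\mu^r=\mathbf 1[g(r)>0]\,d\mu.$$

First, continuity gives $\mu^r\{g(r)=0\}=0$.

Next, $s^r(\{x,r\})=s^r(\{x\})$ for every $x$. So (2) gives $\mu^r\{g(r)<0<g(x)\}=0$. Letting $x$ range over a countable dense set shows that $\mu^r\{g(r)<0\}=0$.

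Finally, let $g_0\in\mathcal H_U$ have $g_0(r)>0$. Choose affinely independent zeros $p_1,\dots,p_d\in U$ of $g_0$, with centroid $z$, and put $p_n=r+\varepsilon(r-z)$. Then $r$ is interior to the simplex with these vertices, and to all nearby simplices. On their vertex sets, $s^r=s$ by Proposition 3.3. Lemma A.2 gives $\mu^r=\mu$ near $g_0$, which proves the claim.

Consequently, for $|P|\le m-1$,
$$s(P\cup\{r\})-s(\{r\})=s^r(P)-s^r(\{r\})=s_\mu(P\cup\{r\})-s_\mu(\{r\}).$$
Thus $s=c+s_\mu$ on sets of $m$ points as well. ∎

### C.2 Proof of Theorem 4.4

**Part I: The criterion.** If $\sigma$ extends to $m\ge n$ members, Theorem 4.2 gives the formula of Definition 4.3 almost everywhere. Both sides are finite and convex, so it holds everywhere. This argument also applies on slices.

Conversely, if the formula holds, then $q\mapsto c+s_\mu(\{q\})$ is a proper rule with value function $G$. When $\sigma$ is continuous, this rule equals $\sigma$.

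We record an identity for later use. For $\psi\in C_c^\infty(U)$, let $\hat\psi(g)$ be the integral of $\psi$ over the hyperplane $\{g=0\}$. The distributional Laplacian of $g_+$ is surface measure on that hyperplane. So a hinge mixture satisfies
$$\int G\,\Delta\psi\,dx=\int\hat\psi\,d\mu.\tag{6}$$
The same identity holds for signed densities.

**Part II: The hierarchy.** The rule $s(\{p,q\})=\frac12(\sigma(p)+\sigma(q))$ shows that $\mathcal E_1=\mathcal E_2$. Part I shows that $\mathcal E_m=\mathcal E_n$ for $m\ge n$. Fix $2\le k\le d$. We construct a rule in $\mathcal E_k\setminus\mathcal E_{k+1}$.

Choose $t_0>0$ such that $U$ contains the closed ball of radius $2t_0$ about $0$, and let $0<\varepsilon<t_0$. Let $b:\mathbb R\to[0,1]$ be smooth, supported in $(t_0^2,(t_0+\varepsilon)^2)$, and equal to $1$ somewhere. On $\mathbb R^k$, consider the signed unanimity score $s_f$ with density
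$$f(t)=1-2b(t^2).$$

*The rule $s_f$ is strategy-proof for $k$ members.* Let $|R|\le k-1$, and put $v=q-p$ and $x_\ell=p+\ell v$. Substituting $t=\langle u,x_\ell\rangle$ in (2) gives
$$\int_0^1\ell\int_{S^{k-1}}\langle u,v\rangle^2\,\mathbf 1[\langle u,r-x_\ell\rangle>0\text{ for all }r\in R]\ f(\langle u,x_\ell\rangle)\,du\,d\ell.\tag{7}$$
Fix $\ell$. Since $|R|<k$, some unit vector $e$ is orthogonal to all the vectors $r-x_\ell$. Write $u=e\cos\theta+w\sin\theta$, with $0<\theta<\pi$ and $w$ a unit vector orthogonal to $e$. The indicator in (7) then depends only on $w$.

Fix $w$, and let $\bar v$ be the projection of $v$ onto the span of $e$ and $w$. Then
$$\int_0^\pi\langle u,v\rangle^2\sin^{k-2}\theta\,d\theta\ge c_k|\bar v|^2$$
for a constant $c_k>0$. Also, $\langle u,x_\ell\rangle=A\cos(\theta-\theta_0)$ for some $A\ge0$ and $\theta_0$. If $A<t_0$, then $f=1$ on the whole half-circle. Otherwise, $f\ne1$ only when $|\cos(\theta-\theta_0)|$ lies in an interval of length at most $\varepsilon/t_0$. These $\theta$ have measure at most $C\sqrt{\varepsilon/t_0}$.

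So inserting $f$ lowers the last integral by at most $2C|\bar v|^2\sqrt{\varepsilon/t_0}$. For small $\varepsilon$, (7) is therefore at least half of its value for $f\equiv1$. Hence $s_f$ is strictly strategy-proof for $k$ members.

*Its value function $G_f$ is not a hinge mixture on $U\cap\mathbb R^k$.* Let $\beta\ge0$ be smooth, nonzero and supported in $\{b>1/2\}$. For smooth functions $h$ that vanish for large arguments, put
$$(Ih)(y)=\int_{\mathbb R^{k-1}}h(y+|z|^2)\,dz.$$
Since $\int_{\mathbb R^2}h(y+|z|^2)\,dz=\pi\int_y^\infty h$, we have $I^2\beta^{(k-1)}=(-\pi)^{k-1}\beta$. Put
$$\psi(x)=(-\pi)^{1-k}\,(I\beta^{(k-1)})(|x|^2).$$
This function is smooth, is supported in $\{|x|\le t_0+\varepsilon\}$, and has $\hat\psi(u,t)=\beta(t^2)\ge0$. By (6), every hinge mixture satisfies $\int G\,\Delta\psi\ge0$. But
$$\int G_f\,\Delta\psi=\int\beta(t^2)f(t)\,du\,dt<0.$$

*Passing to $\mathbb R^d$.* Let $\Pi$ be the orthogonal projection onto $\mathbb R^k$, and take the rule $s_f(\Pi Q)\circ\Pi$. If $k<d$, add the unanimity score with density $1$ in the remaining coordinates. The result is continuous and strategy-proof for $k$ members. Its precise rule is strictly proper and has value function $G_f$ on the slice $U\cap\mathbb R^k$. An extension to $k+1$ members would contradict Part I on that slice. ∎

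### C.3 Proof of Corollary 4.5

**Part I: Extensions.** It suffices to represent $G$ by a measure of full support for which every point is tie-free. For the Brier score, a constant density works, as computed in Appendix D.2.

For the logarithmic score, write
$$G(p)=\tfrac12\sum_op_o^2+\sum_o\gamma(p_o),\qquad\gamma(x)=x\log x-\tfrac12x^2.$$
The first term is represented as for the Brier score. Since $\gamma''>0$ on $(0,1)$, each $\gamma(p_o)$ is a mixture of hinges in $p_o$, with an atomless measure on the thresholds.

For $1<\alpha\le2$, let $Y$ be a gamble with independent, identically distributed symmetric $\alpha$-stable payoffs. Then $G(p)=C_\alpha\,\mathbb E[Y(p)_+]$. The law of $Y$ has a positive density and a finite first moment. The distribution of $Y/|\nabla Y|$, weighted by $C_\alpha|\nabla Y|$ and restricted to $\mathcal H_U$, is the required measure.

**Part II: Non-extension.** Suppose that an extension exists for some $2<\alpha\le\infty$. Restrict it to the planar slice $p_3=\dots=p_n$, where subscripts now denote outcomes. In the coordinates $x=(p_1,p_2,(n-2)^{1/\alpha}p_3)$, this slice is a triangular section of the positive octant, and $G=\|x\|_\alpha$. Since $m\ge3$, the value function is a hinge mixture on the slice:
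$$\|x\|_\alpha=\langle c,x\rangle+\int\langle a,x\rangle_+\,d\nu(a).\tag{8}$$
Here each $a\in\mathbb R^3$ has entries of both signs, and each integrand vanishes at the reference point. Monotone convergence along rays from that point extends (8) to the closed triangle. Homogeneity then extends it to the closed octant.

Take the second difference of (8) over the points $(0,1,z)$, $(h,1,z)$ and $(2h,1,z)$. On the left it is $o(h^2)$, uniformly in $z>0$, because $\alpha>2$. On the right, every integrand has a nonnegative second difference. If $a_1\ne0$ and $a_2a_3<0$, this second difference is a tent function of $z$ near $-a_2/a_3$, with integral $h^2a_1^2/|a_3|$.

Integrate over bounded intervals of $z$, divide by $h^2$, and apply Fatou's lemma. It follows that such vectors $a$ form a $\nu$-null set. Permuting the coordinates shows that $\nu$-almost every $a$ has a zero entry.

The alternating sum of the right side of (8) over $\{0,1\}^3$ is therefore zero. On the left it equals $3^{1/\alpha}-3\cdot2^{1/\alpha}+3$. For $\alpha=\infty$ this is $1$. For finite $\alpha$ it is a third difference of $t^{1/\alpha}$, whose third derivative is positive. In both cases we have a contradiction. ∎

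## D Proof of Results in Section 5

### D.1 The Cost of a Small Disagreement

For a finite set $K\subset\mathbb R^k$, put $h_K(u)=\max_{y\in K}\langle u,y\rangle$ and
$$W(K)=\mathbb E[h_K(Z)^2]=k\,\mathbb E_u[h_K(u)^2],$$
where $Z$ is standard Gaussian and $u$ is uniform on the sphere. The value of $W(K)$ does not change if $\mathbb R^k$ is embedded in a larger space.

**Lemma D.1.** *Let $s$ be strategy-proof for $m\ge k+1$ members on a bounded open convex set $V\subset\mathbb R^k$. Let $|K|\le m$ and $0\in\operatorname{co}K$. Let $\Theta$ be a uniformly random orthogonal matrix, and let $\psi\in C_c^\infty(V)$. Then*
$$\lim_{r\to0}\ r^{-2}\,\mathbb E_\Theta\int L(x,x+r\Theta K)\,\psi(x)\,dx=\frac{W(K)}{2k}\int G\,\Delta\psi\,dx.$$

*Proof.* Take $\mu$ from Theorem 4.2, and write $h=h_K(-\Theta^{\top}\nabla g)\ge0$. For each $\Theta$ and almost every $x$, all the points involved are tie-free. Then
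$$L(x,x+r\Theta K)=\int g(x)\,\mathbf 1[0<g(x)\le rh]\,d\mu(g).$$
For fixed $g$, integrating the integrand against $\psi$ gives
$$\int_0^{rh}y\,\hat\psi(g-y)\,dy=\tfrac12r^2h^2\,\hat\psi(g)+O(r^3).$$
The error is uniform. For small $r$, all terms vanish outside a fixed compact subset of $\mathcal H_V$. Finally, $\mathbb E_\Theta[h^2]=W(K)/k$ for every $g$. Integrate over $\mu$ and apply (6). ∎

**Lemma D.2.** *Let $s$ be a strategy-proof extension of a continuously differentiable, strictly proper rule. Let $1\le k\le\min\{d,m-1\}$, and let $K\subset\mathbb R^k$ satisfy $|K|\le m$ and $0\in\operatorname{co}K$. For every $0<\eta<1/2$ there are a $k$-dimensional slice with affine coordinates, a point $x$, a radius $r>0$ and an orthogonal matrix $\Theta$ such that*
$$L(x,x+r\Theta K)\ge(1-2\eta)\,W(K)\,r^2.$$
*Moreover, the closed ball of radius $2r$ about $x$ lies in the slice, and $D(y,z)\le(1+\eta)|y-z|^2$ on it.*

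*Proof.* On any $k$-dimensional slice, $G$ is $C^2$ and strictly convex. Its gradient is injective, so it has open image by invariance of domain. By Sard's theorem, the Hessian is nonsingular at some point.

Choose affine coordinates in which the Hessian at that point is twice the identity. On a small ball around the point, we then have $\Delta G\ge2k(1-\eta)$ and $D(y,z)\le(1+\eta)|y-z|^2$.

Apply Lemma D.1 with a probability density $\psi$ supported inside this ball. The limit is at least $(1-\eta)W(K)$. So, for small $r$, some $x\in\operatorname{supp}\psi$ and some $\Theta$ satisfy the claim. ∎

### D.2 Proof of Theorem 5.2

**Part I: Lower bound.** Let $x_1,\dots,x_m$ attain $\kappa(m,n)$, and put $K=\{x_i-x_1:i\le m\}$. Then $0\in K$ and $W(K)=\kappa(m,n)$. The span of $K$ has dimension $k$ with $1\le k\le\min\{d,m-1\}$. Projecting $-x_1$ onto this span gives a point $z$ with $|z|\le1$ that is within distance $1$ of every point of $K$.

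Apply Lemma D.2, and put $Q=x+r\Theta K$. Then $x\in Q$, and the point $a=x+r\Theta z$ satisfies $\max_{p\in Q}D(p,a)\le(1+\eta)r^2$. So the price is at least
$$\frac{1-2\eta}{1+\eta}\,\kappa(m,n).$$
Let $\eta\to0$.

**Part II: The Gaussian score.** For $Q=\{q\}$, the score in outcome $o$ is $-|q-e_o|^2$, where $e_o$ is the point mass at $o$. This is the Brier score. Let $G$ be its value function, which differs from $|p-p_0|^2$ by a constant.

The slope of $Y$ is a standard Gaussian vector in $\mathbb R^d$. Splitting the squared error into variance and squared bias, and using the symmetry of $Z$, gives
$$s^*(Q;p)=G(p)-W(Q-p).\tag{9}$$

Now let $\mu$ be $2d$ times the product of the uniform probability on $S^{d-1}$ and Lebesgue measure in $t$. Since $p_0=0$,
$$s_\mu(Q;p)=2d\ \mathbb E_u\int_0^{\min_{q\in Q}\langle u,q\rangle}\big(\langle u,p\rangle-t\big)\,dt=|p-p_0|^2-W(Q-p).$$
So $s^*$ differs by a constant from a unanimity score of full support. It is therefore strictly strategy-proof.

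For the Brier score, the denominator in Definition 5.1 is $\rho^2$, where $\rho$ is the radius of the smallest ball containing $Q$. Indeed, the centre of that ball lies in $\operatorname{co}Q\subset U$. By (9) and scaling, every $p\in Q$ satisfies
$$L(p,Q)=W(Q-p)\le\kappa(m,n)\,\rho^2.$$
Together with Part I, this shows that the price equals $\kappa(m,n)$.

**Part III: The constant.** For $m=2$ the expectation is $\frac12|x_2-x_1|^2$, whose maximum is $2$. In general,
$$0\le\max_i\,\langle Z,x_i-x_1\rangle\le|Z|-\langle Z,x_1\rangle.$$
The right side has second moment $d+|x_1|^2\le n$. This bound is approached when the $x_i$ become dense in the unit sphere. Hence $\kappa(m,n)\le n$, with limit $n$ as $m\to\infty$.

For the order of growth we use two standard facts (Vershynin, 2018). First, the largest of the squares of $m\ge2$ centred Gaussians of variance at most $4$ has mean at most $C\log m$. This gives $\kappa(m,n)\le C\log m$.

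Second, Sudakov's inequality states that $N$ points at mutual distance at least $\delta$ satisfy $\mathbb E\max_i\langle Z,x_i\rangle\ge c\,\delta\sqrt{\log N}$. By a volume comparison, the unit ball of $\mathbb R^d$ contains at least $2^d$ points at mutual distance at least $1/2$. Taking $N=\min\{m,2^d\}$ and applying Jensen's inequality gives $\kappa(m,n)\ge c'\min\{n,\log m\}$. ∎

### D.3 Proof of Theorem 5.3

**Part I: Existence.** If $m\le2$ or $n=2$, the credal set is a segment, possibly a single point. Choose each endpoint with probability $1/2$. This rule is efficient.

For $m\le2$ it is strategy-proof because $\sigma$ is proper. For $n=2$, consider either endpoint. Under honest reporting it either equals the member's belief, or she can only move it further away from her belief. Since $D(p,a)$ increases as $a$ moves away from $p$, she cannot gain.

**Part II: Impossibility.** Let $m,n\ge3$. We first show that an efficient lottery $\lambda_Q$ is supported on $\operatorname{co}Q$. Given $a\notin\operatorname{co}Q$, let $b$ minimize $D(\cdot,a)$ over $\operatorname{co}Q$. For every $p\in Q$, the first-order condition at $b$ gives
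$$\sigma(b;p)-\sigma(a;p)=D(b,a)+\langle\nabla G(b)-\nabla G(a),p-b\rangle\ge D(b,a)>0.$$
So every member strictly prefers $b$ to $a$, which proves the claim. In particular, the tailored score extends $\sigma$.

Suppose that the tailored score is strategy-proof. Let $K$ be the vertex set of an equilateral triangle inscribed in the unit circle. Then
$$W(K)=2\cdot\frac3{2\pi}\int_{-\pi/3}^{\pi/3}\cos^2\theta\,d\theta=1+\frac{3\sqrt3}{4\pi}>1.$$
Apply Lemma D.2 with $k=2$, and put $Q=x+r\Theta K$. Every point of $\operatorname{co}Q$ is within distance $r$ of $x$. Therefore
$$(1-2\eta)\,W(K)\,r^2\le L(x,Q)=\int D(x,a)\,d\lambda_Q(a)\le(1+\eta)\,r^2.$$
This is false for small $\eta$. ∎
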